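# Bayesian Optimization with Nonlinear Objectives of Structured Measurements: Minimax Regret for Separable Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with structured measurements, each query returns a noisy trajectory or field, and the objective is a known function of its mean. Wang and Jones analyze linear objectives and extend their bounds to Lipschitz ones by controlling the norm of the whole prediction error. We ask how much of the measurement a nonlinear objective forces the learner to estimate. For separable operator-valued kernels, we determine the minimax regret up to logarithmic factors, for objectives ranging from Lipschitz functions to functions with Lipschitz gradient. The result needs neither a trace-class output operator nor a decay condition on the scalar kernel. The regret is the sum of three terms: the scalar regret, the cost of estimating the output on average, and the cost of detecting where that estimate is wrong. The detection term disappears when a convex cost is minimized. We also determine the minimax error for estimating the measurement uniformly over inputs. For Matérn kernels with many outputs, adaptive sampling beats every fixed design by a polynomial factor.

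## 1 Introduction

Bayesian optimization (BO) is often applied to systems whose output is a whole curve. Wang and Jones [1] model such a system by an operator $f$ in a vector-valued reproducing kernel Hilbert space (RKHS), observed through a linear map $M$. Their objective is a linear functional of $Mf(x)$. Many costs are nonlinear, however, including tracking errors and the discomfort term in their building experiment. They cover Lipschitz costs by multiplying a confidence radius for $Mf(x)$ by the Lipschitz constant. With $n$ equally weighted outputs, this gives regret of order $\sqrt n\,\gamma_T\sqrt T$, where $\gamma_T$ is the information gain of the scalar kernel.

This argument prepares for an error in all $n$ coordinates at every input. An RKHS ball allows a tall, narrow peak at any input, but it does not allow many such peaks at once. Deciding whether a peak is present takes a number of samples proportional to $\sqrt n$, whereas learning its direction takes a number proportional to $n$. A learner should therefore test everywhere and estimate only where a test fails.

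In this work, we show that this strategy is minimax optimal for separable kernels. For example, take a Matérn-$\nu$ kernel on $[0,1]^d$ with $n\le T$ outputs, and put $p=d/(2\nu+d)$. Up to logarithms, the minimax regret over Lipschitz objectives is

$$
n^{(1-p)/4}\,T^{(1+p)/2}+T\,(n/T)^{1/(2+2p)}.
$$

The argument of [1], with the sharp value of $\gamma_T$, gives $n^{1/2}T^{1/2+p}$.

**Contributions.**

1. **A confidence radius measured from the data.** We estimate the error of a kernel ridge regression (KRR) fit instead of bounding it in advance. This yields the minimax rate for uniform estimation, which fixed designs can miss by a polynomial factor (Theorems 1 and 2).
2. **Minimax regret for nonlinear objectives.** We prove upper and lower bounds that match up to logarithms, for general scalar kernels and output spectra (Theorem 3).
3. **Conditions under which nonlinearity is free.** Convex costs avoid the detection term (Theorem 4). In the example above, they are as easy as scalar BO for up to $T^{p^2}$ outputs. For a trace-class output operator, every objective with Lipschitz gradient has the scalar regret rate (Theorem 5).

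### 1.1 Related work

**Composite objectives.** Astudillo and Frazier [2] studied BO of a known function of an unknown vector. Regret upper bounds for Lipschitz outer functions appear in [1, 3, 4, 5]. They propagate a confidence set for the full output through the objective and have no matching lower bounds in the output size. Li and Scarlett [6] prove lower bounds for noise-free networks.

**Scalar kernel bandits.** Regret $\tilde O(\sqrt{T\gamma_T})$ is attainable [7, 8]. It is nearly optimal for standard kernels [9] and, by Ma and Scarlett [10], for general ones. Our lower bounds start from the peak functions of [10]. We select among these by the barrier method [11] and hide one of them by soft covering [12]. Our algorithm borrows threshold search and uniform exploration from Salgia, Vakili and Zhao [13, 14].

**Testing and functional estimation.** The $\sqrt n$ cost of detection is classical [15], as is its role in confidence balls built from an estimate of the loss [16, 17]. First-order bias correction and smoothness thresholds for functionals of one Gaussian mean are developed in [18, 19]. Our contribution is to determine how these effects combine with the choice of inputs.

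**Adaptive sampling.** Adaptivity is known to help for spatially inhomogeneous scalar functions [20] and in some noise-free randomized approximation problems [21, 22]. The gap found here concerns noisy evaluations of an RKHS ball and is caused by the output dimension.

## 2 Problem formulation

**Problem formulation.** Write $h=Mf:\mathcal X\to\mathcal M$, where $\mathcal M$ is a separable Hilbert space. For a known function $F$, the learner seeks

$$
\max_{x\in\mathcal X}\ J(x),\qquad J(x)=F(h(x)).
$$

In round $t$ it chooses $x_t$ and observes $y_t=h(x_t)+\delta_t$. We use the noise model and separable kernels of [1], with all scale parameters set to one.

**Assumption 1 (Observation model).** Given the past, the learner's random draws so far, and $x_t$, we have $\mathbb E\,e^{\langle v,\delta_t\rangle}\le e^{\|v\|^2/2}$ for every $v\in\mathcal M$.

**Assumption 2 (Regularity).** The set $\mathcal X$ is a compact metric space. The scalar kernel $G$ is continuous, with feature map $\varphi:\mathcal X\to\mathcal H_G$, $\max_xG(x,x)=1$, and $\dim\mathcal H_G\ge2$. The output operator is $B_M=\sum_jb_j\,u_j\otimes u_j$, where $(u_j)$ is a finite or infinite orthonormal sequence and $1=b_1\ge b_2\ge\dots>0$. The function $h$ lies in the unit ball of the RKHS of $G\otimes B_M$:

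$$
h=\sum_jh_ju_j,\qquad \sum_j\|h_j\|_G^2/b_j\le1 .
$$

In particular, $\|h(x)\|\le1$ and $\|h(x)-h(x')\|\le\|\varphi(x)-\varphi(x')\|$.

**Definition 1 (Objectives).** For $k\in[1,2]$, let $\mathcal F_k$ consist of the 1-Lipschitz functions $F$ on the unit ball of $\mathcal M$ with $F(0)=0$ that admit a measurable map $\nabla F$ satisfying

$$
\|\nabla F(y)\|\le1,\qquad \big|F(y')-F(y)-\langle\nabla F(y),y'-y\rangle\big|\le2\|y'-y\|^k .
$$

The concave subclass $\mathcal F_k^{\cap}$ also requires the expression inside the absolute value to be nonpositive.

**Practical implication.** The class $\mathcal F_1$ contains every 1-Lipschitz function vanishing at zero: take $\nabla F=0$. After shifting and scaling, tracking a target in squared norm belongs to $\mathcal F_2^\cap$. Searching for the largest distance from a convex specification belongs to $\mathcal F_1$.

**Performance metric.** The regret is $\mathcal R_T=\sum_{t\le T}(\max J-J(x_t))$. For a class $\mathcal F$, put

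$$
\mathcal R_T^*(\mathcal F)=\sup_{F\in\mathcal F}\ \inf_{\text{policy}}\ \sup_{h,\ \text{noise}}\ \mathbb E\,\mathcal R_T .
$$

The policy may thus be tailored to $F$.

**Effective dimension.** For a probability measure $\pi$ on $\mathcal X$, let $\Sigma_\pi=\int\varphi\otimes\varphi\,d\pi$, and define

$$
D(\tau)=\sup_\pi\operatorname{tr}\big(\Sigma_\pi(\Sigma_\pi+\tau)^{-1}\big).
$$

The function $D$ is nonincreasing, $\tau D(\tau)$ is nondecreasing, and $1/(1+\tau)\le D(\tau)\le1/\tau$. The value $D(1/T)$ plays the role of $\gamma_T$ [8, 10]. Our results use four rates, in which $n$ ranges over the indices of $(b_n)$:

$$
\begin{aligned}
\varepsilon_T^2&=\frac1T\,D\Big(\frac1T\Big)&&\text{(scalar)},\\
\alpha_T^2&=\sup_n\sup_{0<\tau\le1}\min\Big\{b_n\tau,\ \frac nT D(\tau)\Big\}&&\text{(average estimation)},\\
\beta_T^2&=\sup_n\frac{\sqrt n}T\,D\Big(\frac{\sqrt n}{Tb_n}\Big)&&\text{(detection)},\\
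\omega_T^2&=\sup_n\frac nT\,D\Big(\frac n{Tb_n}\Big)&&\text{(fixed design)}.
\end{aligned}
$$

Each rate lies in $[(2T)^{-1/2},1]$, and $T$ times its square is nondecreasing in $T$. Also $\varepsilon_T\le\beta_T\le\omega_T$.

**Conventions.** Let $T\ge3$. Let $\mathcal X_0$ be a smallest $1/T$-net of $\mathcal X$ for the distance $\|\varphi(x)-\varphi(x')\|$. Put $N=|\mathcal X_0|$ and $\ell=\log(TN)$. For a Hölder continuous kernel on a compact subset of $\mathbb R^d$, $\ell=O(\log T)$. Tildes hide powers of $\ell$.

The constants $c,C,C_0,C_1,\dots$ are absolute. The constants $c_G,C_G,T_G$ depend only on $(G,\mathcal X)$, and never on $B_M$. We write $\operatorname{avg}_S$ for the average over a finite set $S$.

## 3 Confidence bound in measurement space

**Sampling.** Given a nonempty $S\subseteq\mathcal X_0$ and an integer $1\le m\le T$, the procedure $\mathrm{Batch}(S,m)$ draws $z_1,\dots,z_m$ independently and uniformly from $S$. It queries this list in three successive passes, obtaining $y^{(i)}_t$ for $i=1,2,3$. With $\hat\Sigma=\frac1m\sum_t\varphi(z_t)\otimes\varphi(z_t)$, define

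$$
W_{\tau,t}(x)=\tfrac1m\langle\varphi(z_t),(\hat\Sigma+\tau)^{-1}\varphi(x)\rangle,\qquad
q_\tau(x)=\tfrac1m\langle\varphi(x),(\hat\Sigma+\tau)^{-1}\varphi(x)\rangle .
$$

The KRR estimate from pass $i$ is $\mu^{(i)}_\tau(x)=\sum_tW_{\tau,t}(x)\,y^{(i)}_t$.

**Fitting.** Put $\lambda_j=2\alpha_m^2/b_j$ and $\mathcal I=\{j:\lambda_j\le1\}$. Let $\mu(x)$ be the projection of

$$
\sum_{j\in\mathcal I}\langle u_j,\mu^{(1)}_{\lambda_j}(x)\rangle u_j
$$

onto the unit ball. This fit is tuned for average error and can miss a narrow peak.

**Measuring the error.** Put $\tau_j=\sqrt j/(mb_j)$ and

$$
Z(x)=\sum_{j\le m^2}\big\langle u_j,\mu^{(2)}_{\tau_j}(x)-\mu(x)\big\rangle\big\langle u_j,\mu^{(3)}_{\tau_j}(x)-\mu(x)\big\rangle,
\qquad
s(x)=\sum_{j\le m^2}\frac{q_{\tau_j}(x)}{\sqrt j}.
$$

The two factors in $Z$ come from different passes, so no squared noise term appears. Define two radii by

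$$
\rho(x)^2=4Z(x)_++C_0\,\ell\,s(x)+2\beta_m^2,\qquad w(x)=C_0\sqrt{\ell\,q_{1/m}(x)} .
$$

**Theorem 1.** *Let Assumptions 1–2 hold and let $C_0$ be large enough. Let $v_x$, $x\in S$, be vectors of norm at most one, chosen before the second pass. Conditionally on the history before the batch, the following holds with probability at least $1-T^{-3}$. For all $x\in S$,*

$$
\|h(x)-\mu(x)\|\le\rho(x),\qquad|\langle v_x,\mu^{(2)}_{1/m}(x)-h(x)\rangle|\le w(x).
$$

*Moreover,*

$$
\operatorname{avg}_S\|h-\mu\|^2\le C\ell^3\alpha_m^2,\qquad
\operatorname{avg}_S\rho^2\le C\ell^3(\alpha_m^2+\beta_m^2),\qquad
\operatorname{avg}_Sw\le C\ell\,\varepsilon_m .
$$

The proof is in Appendix A. The radius $\rho$ is observable, valid at every point of $S$, and small at most of them. Sampling again where it is large gives a uniform estimate.

Let $\mathrm{err}^{\rm ad}_T$ be the minimax value of $\mathbb E\sup_x\|\hat h(x)-h(x)\|$ with $T$ adaptive queries. Let $\mathrm{err}^{\rm fix}_T$ be the same value when all inputs are chosen, possibly at random, before any observation.

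**Theorem 2 (Uniform estimation).** *Let Assumptions 1–2 hold and $T\ge T_G$. Then*

$$
c_G\,\ell^{-1/2}(\alpha_T+\beta_T)\le\mathrm{err}^{\rm ad}_T\le C\ell^2(\alpha_T+\beta_T),\qquad \mathrm{err}^{\rm fix}_T\ge c_G\,\omega_T .
$$

The proof is in Appendix C. A uniform estimate serves all Lipschitz objectives at once, including those chosen after the data are collected.

### 3.1 Special cases

**One output.** All of $\varepsilon_T,\beta_T,\omega_T$ coincide, and $\alpha_T\le\sqrt2\,\varepsilon_T$. Theorem 2 gives the familiar scalar rate.

**Many outputs.** Take a Matérn kernel and let $B_M$ be a projection of rank $n\le T^{p^2}$. By Appendix F, the adaptive error is $\tilde\Theta((\sqrt n/T)^{(1-p)/2})$. The error of every fixed design is $\Omega((n/T)^{(1-p)/2})$. Up to logarithms, adaptivity therefore saves a factor of $\sqrt n$ in queries. Choosing inputs by largest posterior variance does not achieve this saving, since that rule ignores the observations.

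## 4 Algorithm and regret analysis

From the output of $\mathrm{Batch}(S,m)$ we form the upper confidence bound

$$
U(x)=F(\mu(x))+\big\langle\nabla F(\mu(x)),\ \mu^{(2)}_{1/m}(x)-\mu(x)\big\rangle+w(x)+2\rho(x)^k. \tag{1}
$$

The second term corrects the fit in the one direction that matters to first order. We also set

$$
R=C_1\ell^3\,T\,(\varepsilon_T+\alpha_T^k+\beta_T^k), \tag{2}
$$

with $C_1$ large enough. For $F\in\mathcal F_k^\cap$, we delete $2\rho(x)^k$ from (1) and $\beta_T^k$ from (2).

**Algorithm 1.** Start with $\underline v=-1$ and $\Delta=2$. Repeat the following stage, stopping as soon as $T$ queries have been made.

1. Set $v=\underline v+2\Delta/3$ if $\Delta>1/T$, and $v=\underline v$ otherwise. Set $S=\mathcal X_0$ and $m=1$.
2. While $S\ne\emptyset$ and $m\Delta<12R$:
   - Run $\mathrm{Batch}(S,m)$ and let $S'=\{x\in S:U(x)\ge v\}$.
   - If $|S'|\ge|S|/2$, double $m$. Otherwise set $m=1$.
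   - Replace $S$ by $S'$.
3. If $S\ne\emptyset$, increase $\underline v$ by $\Delta/3$. In either case, replace $\Delta$ by $2\Delta/3$.

The interval $[\underline v,\underline v+\Delta]$ brackets the optimal value on the net. Each batch either halves the candidate set or certifies that its average value is close to the threshold $v$ or above it.

### 4.1 Regret analysis

**Theorem 3 (Minimax regret).** *Let Assumptions 1–2 hold, $k\in[1,2]$ and $T\ge T_G$. Then*

$$
c_G\,\ell^{-1}\,T(\varepsilon_T+\alpha_T^k+\beta_T^k)\ \le\ \mathcal R_T^*(\mathcal F_k)\ \le\ C\ell^6\,T(\varepsilon_T+\alpha_T^k+\beta_T^k).
$$

*Algorithm 1 attains the upper bound. The lower bound already holds for convex $F$.*

The proof is in Appendix D. If $F$ is concave, its tangent at the fit is an upper bound even where the fit is wrong. The learner then has only one direction to check at each input.

**Theorem 4 (Convex costs).** *Under the conditions of Theorem 3,*

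$$
\mathcal R_T^*(\mathcal F_k^\cap)\le C\ell^6\,T(\varepsilon_T+\alpha_T^k).
$$

*This is tight up to logarithms, for every $B_M$, when $G$ is a Matérn, Gaussian or linear kernel on $[0,1]^d$ (with $d\ge2$ in the linear case).*

The proof is in Appendix E.

**Theorem 5 (Kernel specific bound).** *Let $G$ be as in Theorem 4. Put $p=d/(2\nu+d)$ for the Matérn-$\nu$ kernel and $p=0$ for the other two.*

1. *If $B_M$ is a projection of rank $n\le T$, then*
$$
\begin{aligned}
\mathcal R_T^*(\mathcal F_k)&=\tilde\Theta\Big(T^{\frac{1+p}2}+T\,(n/T)^{\frac k{2+2p}}+T\,(\sqrt n/T)^{\frac{k(1-p)}2}\Big),\\
\mathcal R_T^*(\mathcal F_k^\cap)&=\tilde\Theta\Big(T^{\frac{1+p}2}+T\,(n/T)^{\frac k{2+2p}}\Big).
\end{aligned}
$$
2. *If $b_j=j^{-a}$ for all $j\ge1$ and a fixed $a>0$, both classes have minimax regret*
$$
\tilde\Theta\Big(T^{\frac{1+p}2}+T^{1-\frac{ka}{2+2a}}\Big).
$$

*In addition, for every $G$ in Assumption 2,*

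$$
\mathcal R_T^*(\mathcal F_2)\le C\ell^6\sqrt{\operatorname{tr}(B_M)\,T\,D(1/T)}.
$$

The proof is in Appendix F. The last bound gives the trace-class assumption of [1] a statistical meaning: it makes every objective with Lipschitz gradient as easy as a linear one. Among polynomial spectra this threshold is sharp. For $a<1$ and the Gaussian kernel, the regret over $\mathcal F_2$ is $\tilde\Theta(T^{1/(1+a)})$.

## 5 Conclusion and limitations

A nonlinear objective requires the learner to estimate the measurement on average and to detect local failures of that estimate. Together with the scalar regret, these two costs determine the minimax regret for separable kernels. For convex costs, detection is unnecessary.

The results concern a fixed objective and smoothness $k\le2$. They are worst-case over objectives and over noise laws, so a particular problem may be easier. The logarithmic factors include the metric entropy $\log N$ and have not been optimized. Tightness for convex costs is proved only for the three standard kernel families. We have not evaluated the algorithm numerically.

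## Appendix A. Proof for Theorem 1

**Deterministic bounds.** Define

$$
\psi_\tau(x)=\varphi(x)-\sum_tW_{\tau,t}(x)\varphi(z_t)=\tau(\hat\Sigma+\tau)^{-1}\varphi(x).
$$

Since $\hat\Sigma$ and $\tau I$ are both dominated by $\hat\Sigma+\tau$,

$$
\sum_tW_{\tau,t}(x)^2\le q_\tau(x),\qquad\|\psi_\tau(x)\|^2\le m\tau\,q_\tau(x). \tag{3}
$$

The error in coordinate $j$ splits into bias and noise:

$$
\langle u_j,\mu^{(i)}_\tau(x)-h(x)\rangle=-\langle h_j,\psi_\tau(x)\rangle+\sum_tW_{\tau,t}(x)\langle u_j,\delta^{(i)}_t\rangle. \tag{4}
$$

**The random design.** Let $\Sigma=\operatorname{avg}_S\varphi\otimes\varphi$ and $\tau_0=C\ell/m$. We claim that $\Sigma\preceq2\hat\Sigma+\tau_0$ with probability at least $1-T^{-4}$. This is immediate if $\tau_0\ge1$.

Otherwise, use the matrix Chernoff bound [23]. It states that the average of $m$ independent positive semidefinite matrices of dimension at most $N$, mean $I$ and norm at most $\Lambda_0$ dominates $I/2$, except with probability $Ne^{-m/(8\Lambda_0)}$. Apply it on the span of $\varphi(S)$ to

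$$
(\Sigma+\tau_0)^{-1/2}\big(\varphi(z_t)\otimes\varphi(z_t)+\tau_0\big)(\Sigma+\tau_0)^{-1/2},
$$

with $\Lambda_0=2/\tau_0$. This proves the claim.

Consequently $\Sigma+\tau\preceq C\ell(\hat\Sigma+\tau)$ for all $\tau\ge1/m$. For such $\tau$ and every $g\in\mathcal H_G$,

$$
\operatorname{avg}_Sq_\tau\le C\ell\,\frac{D(\tau)}m,\qquad\operatorname{avg}_S\langle g,\psi_\tau\rangle^2\le C\ell\,\tau\|g\|_G^2. \tag{5}
$$

**The noise.** If vectors $v_1,\dots,v_m$ are determined before pass $i$, Assumption 1 makes $\sum_t\langle v_t,\delta_t^{(i)}\rangle$ conditionally sub-Gaussian with variance proxy $\sum_t\|v_t\|^2$. We use $O(NT^2)$ such sums below. With probability at least $1-T^{-4}$, each is bounded in absolute value by $C\sqrt\ell$ times the square root of its proxy. We work on this event and on (5).

**Average error of the fit.** Every $\lambda_j$ is at least $2\alpha_m^2\ge1/m$. For $j\in\mathcal I$ we have $b_j\lambda_j>\alpha_m^2$, so the definition of $\alpha_m$ forces

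$$
D(\lambda_j)/m\le\alpha_m^2/j .
$$

Since $D(\lambda_j)\ge1/2$, this also gives $j\le2m\alpha_m^2\le m$.

The coordinates outside $\mathcal I$ have $b_j<2\alpha_m^2$, so together they contribute at most $2\alpha_m^2$ to the squared error. Projection onto the unit ball does not increase the error. By (3)–(5),

$$
\operatorname{avg}_S\|h-\mu\|^2\le2\alpha_m^2+\sum_{j\in\mathcal I}\Big(C\ell\,\lambda_j\|h_j\|_G^2+C\ell^2\frac{\alpha_m^2}j\Big)\le C\ell^3\alpha_m^2 .
$$

**Validity of $\rho$.** Fix $x$, and write $q_j=q_{\tau_j}(x)$ and $s=s(x)$. Indices now run over $j\le m^2$. The sequence $q_j$ is nonincreasing and $\sum_{i\le j}i^{-1/2}\ge\sqrt j$. Hence

$$
\sqrt j\,q_j\le s,\qquad\sum_jq_j^2\le s^2 .
$$

Let $\eta_j=\langle h_j,\psi_{\tau_j}(x)\rangle$. By (3),

$$
\|\eta\|^2\le\sum_j\frac{\|h_j\|_G^2}{b_j}\sqrt j\,q_j\le s .
$$

Put $e_j=\langle u_j,h(x)-\mu(x)\rangle-\eta_j$. Let $\xi_j^{(i)}$ be the noise term in (4) at $\tau=\tau_j$. Then

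$$
Z(x)=\|e\|^2+\langle e,\xi^{(2)}+\xi^{(3)}\rangle+\langle\xi^{(2)},\xi^{(3)}\rangle .
$$

The vector $e$ is determined before pass 2. Each $\langle e,\xi^{(i)}\rangle$ therefore has proxy at most $\sum_je_j^2q_j\le s\|e\|^2$. Also $(\xi^{(2)}_j)^2\le C\ell q_j$, so the last term, given pass 2, has proxy at most $C\ell\sum_jq_j^2\le C\ell s^2$. Thus

$$
\big|Z(x)-\|e\|^2\big|\le C\|e\|\sqrt{\ell s}+C\ell s\le\tfrac12\|e\|^2+C\ell s. \tag{6}
$$

If there are indices above $m^2$, the fit vanishes on them. Their total contribution to $\|h(x)-\mu(x)\|^2$ is at most

$$
b_{m^2}\le2D(1/b_{m^2})\le2\beta_m^2 .
$$

By (6), for $C_0$ large enough,

$$
\|h(x)-\mu(x)\|^2\le2\|e\|^2+2s+2\beta_m^2\le\rho(x)^2 .
$$

**Size of $\rho$.** The other direction of (6) gives

$$
\rho(x)^2\le12\|h(x)-\mu(x)\|^2+C\ell s(x)+2\beta_m^2 .
$$

We have $\tau_j\ge1/m$ and $D(\tau_j)/m\le\beta_m^2/\sqrt j$. By (5),

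$$
\operatorname{avg}_Ss\le C\ell\beta_m^2\sum_{j\le m^2}\frac1j\le C\ell^2\beta_m^2 .
$$

This proves the bound on $\operatorname{avg}_S\rho^2$.

**The linear term.** By (3) and $\sum_j\|h_j\|_G^2\le1$, the bias of $\langle v_x,\mu^{(2)}_{1/m}(x)\rangle$ is at most $q_{1/m}(x)^{1/2}$. Its noise has proxy at most $q_{1/m}(x)$. This proves that $w$ is valid. Its average is bounded by (5) and Jensen's inequality. ∎

## Appendix B. Hard instances

In all lower bounds, $h$ takes values in $\operatorname{span}(u_1,\dots,u_n)\cong\mathbb R^n$ and the noise is standard Gaussian on this span. Such noise satisfies Assumption 1.

**Lemma 1 (Peaks).** *There is $\tau_G\in(0,1]$ with the following property. For every $\tau\le\tau_G$, there are $L\ge D(\tau)/5$ points $z_i$, functions $g_i\in\mathcal H_G$, and a number $\Lambda\le\min\{4,\,0.91L\}$ such that*

$$
g_i(z_i)=1,\qquad\sup_x\sum_ig_i(x)^2\le\Lambda,\qquad\Big\|\sum_ic_ig_i\Big\|_G^2\le\frac4{\tau L}\sum_ic_i^2\quad\text{for all }(c_i)\in\mathbb R^L.
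$$

*Proof.* Let $\pi$ maximize $\log\det(I+\Sigma_\pi/\tau)$. A maximizer exists by weak compactness, since $\pi\mapsto\Sigma_\pi$ is continuous in trace norm. Put $A=\Sigma_\pi+\tau$ and $D_*=\operatorname{tr}(\Sigma_\pi A^{-1})$. Differentiating towards point masses gives

$$
\langle\varphi(x),A^{-1}\varphi(x)\rangle\le D_*\quad\text{for all }x,
$$

with equality $\pi$-almost everywhere. For any other measure $\pi'$,

$$
\operatorname{tr}\big(\Sigma_{\pi'}(\Sigma_{\pi'}+\tau)^{-1}\big)\le\operatorname{tr}\big((\Sigma_{\pi'}+\Sigma_\pi)(\Sigma_{\pi'}+A)^{-1}\big)\le\operatorname{tr}\big((\Sigma_{\pi'}+\Sigma_\pi)A^{-1}\big)\le2D_* .
$$

Hence $D_*\ge D(\tau)/2$.

Since $\dim\mathcal H_G\ge2$, some $\Sigma_{\pi_0}$ has a positive second eigenvalue. Call this eigenvalue $6\tau_G$. If $D_*<3/2$, the second eigenvalue of $\Sigma_\pi$ is below $3\tau$. Then $A^{-1}\succeq1/(4\tau)$ on the orthogonal complement of a top eigenvector of $\Sigma_\pi$, and

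$$
D_*\ge\operatorname{tr}(\Sigma_{\pi_0}A^{-1})\ge\frac{6\tau_G}{4\tau}\ge\frac32 .
$$

This is a contradiction, so $D_*\ge3/2$.

As in [10], let $e_x=(D_*A)^{-1/2}\varphi(x)$. Then $\|e_x\|\le1$, with equality $\pi$-almost everywhere. The operator $V=\int e_z\otimes e_z\,d\pi(z)$ has trace one and satisfies $V\preceq I/D_*$. We select unit vectors $e_{z_1},\dots,e_{z_L}$ with $\|\sum_ie_{z_i}\otimes e_{z_i}\|\le\Lambda$.

*Case $D_*<5$.* Independent $z,z'\sim\pi$ satisfy $\mathbb E\langle e_z,e_{z'}\rangle^2=\operatorname{tr}V^2\le2/3$. We can therefore take $L=2$ and $\Lambda=1+\sqrt{2/3}<1.82$.

*Case $D_*\ge5$.* Take $L=\lfloor D_*\rfloor$ and $\Lambda=4$, and use a weighted form of the upper barrier of [11]. For $\|Y\|<u$ let $\Phi_u(Y)=\operatorname{tr}(V(u-Y)^{-1})$. Start from $Y=0$ and $u=2$, where $\Phi_u(Y)=1/2$.

Suppose $\Phi_u(Y)\le1/2$, and put $u'=u+2/D_*$ and $X=(u'-Y)^{-1}$. For $z\sim\pi$,

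$$
\Phi_u(Y)-\Phi_{u'}(Y)\ge\frac2{D_*}\operatorname{tr}(VX^2)\ge2\,\mathbb E\langle e_z,XVXe_z\rangle,\qquad\mathbb E\langle e_z,Xe_z\rangle<\frac12 .
$$

So some unit vector $e=e_z$ satisfies

$$
\frac{\langle e,XVXe\rangle}{\Phi_u(Y)-\Phi_{u'}(Y)}+\langle e,Xe\rangle<1 .
$$

By the Sherman–Morrison formula, $\|Y+e\otimes e\|<u'$ and

$$
\Phi_{u'}(Y+e\otimes e)=\Phi_{u'}(Y)+\frac{\langle e,XVXe\rangle}{1-\langle e,Xe\rangle}\le\Phi_u(Y).
$$

After $L$ steps, $\|Y\|\le4$.

In both cases, set $g_i(x)=\langle e_{z_i},e_x\rangle$. The first two claims follow at once. The third follows from

$$
\Big\|\sum_ic_ig_i\Big\|_G^2\le\frac{\Lambda}{\tau D_*}\sum_ic_i^2
$$

and $\Lambda/D_*\le4/L$. ∎

For a law $Q$ on $\mathbb R^n$ and $E>0$, let $Q^E$ be the law of $\sqrt E\,\theta+\xi$, where $\theta\sim Q$ and $\xi$ is an independent standard Gaussian vector.

**Lemma 2 (Adaptive queries).** *Let $h=h^0+\theta g$, where $g$ is a fixed scalar function and $h^0$ is independent of $\theta$. Let $\mathcal A$ be an event determined by $h^0$ and the learner's queries and output. If $\mathcal A\subseteq\{\sum_tg(x_t)^2\le E\}$, then for any two laws $Q_0,Q_1$ of $\theta$,*

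$$
|\mathbb P_{Q_0}(\mathcal A)-\mathbb P_{Q_1}(\mathcal A)|\le\mathrm{TV}(Q_0^E,Q_1^E).
$$

*Proof.* Let $X$ be a Brownian motion with drift $\theta$ on $[0,E]$. When the learner queries $x$ with $g(x)\ne0$, take the next increment of $X$ of duration $g(x)^2$, divide it by $g(x)$, and add $h^0(x)$. When $g(x)=0$, return $h^0(x)$ plus fresh noise. Stop if the total duration would exceed $E$.

By the strong Markov property, this simulates the interaction until it stops. Stopping implies that $\mathcal A$ fails. So $\mathcal A$ is decided from $X$ and randomness independent of $\theta$. The endpoint $X(E)$ is sufficient for $\theta$, which gives the claim. ∎

Fix $\kappa=1/200$. Let $Q$ be uniform on the cube $\{\pm r/\sqrt n\}^n$.

**Lemma 3 (Two mixtures).** *There are absolute constants $c>0$ and $n_0$ such that:*

*(a) If $Er^2\le c\sqrt n$, then $\mathrm{TV}(Q^E,\mathcal N(0,I))\le0.01$.*

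*(b) If $n\ge n_0$ and $Er^2\le cn$, there is a list $\mathcal V$ of at most $e^{\kappa^2n/64}$ vertices whose uniform law satisfies $\mathrm{TV}(Q_{\mathcal V}^E,Q^E)\le0.01$.*

*Proof.* We use $\mathrm{TV}\le\sqrt{\chi^2}$. For (a), independent $\theta,\theta'\sim Q$ give

$$
1+\chi^2=\mathbb E\,e^{E\langle\theta,\theta'\rangle}=\cosh(Er^2/n)^n\le e^{E^2r^4/(2n)} .
$$

For (b), draw $\lfloor e^{\kappa^2n/64}\rfloor$ vertices independently from $Q$. Let $\mathsf p_\theta$ be the density of $\mathcal N(\sqrt E\theta,I)$. By Jensen's inequality, the density of $Q^E$ is at least $e^{-Er^2/2}\mathsf p_0$. Therefore

$$
\mathbb E\,\chi^2(Q_{\mathcal V}^E\,\|\,Q^E)\le\frac{e^{Er^2/2}}{|\mathcal V|}\,\mathbb E\int\frac{\mathsf p_\theta^2}{\mathsf p_0}=\frac{e^{3Er^2/2}}{|\mathcal V|}\le10^{-4},
$$

for $c$ small and $n_0$ large. Some list attains this bound. ∎

To such a list we associate the closed symmetric convex set

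$$
P_{\mathcal V}=\{y\in\mathcal M:\ |\langle v,y\rangle|\le\kappa r^2\text{ for all }v\in\mathcal V\}.
$$

We write $d_P$ for the distance to a set $P$.

**Lemma 4 (Hidden peak).** *Let $T\ge\max\{10^6,1/\tau_G\}$ and $\tau\le\tau_G$, and take $g_i,z_i$ from Lemma 1. For $c$ small enough and $C_2$ large enough, consider either of the cases*

$$
\begin{aligned}
\text{(D)}\quad&r^2=c\,D(\tau)\min\{b_n\tau,\ \sqrt n/T\},\\
\text{(E)}\quad&r^2=c\min\{b_n\tau,\ nD(\tau)/T\},\quad\text{with }\tau\ge1/T\text{ and }n\ge C_2\ell .
\end{aligned}
$$

*There are a closed convex set $P\ni0$ and priors $\mathbb P_0,\dots,\mathbb P_L$ on the RKHS unit ball with the following property. Every policy admits an index $i\ge1$ and an event $\mathcal A$ such that:*

1. *$\mathbb P_0(\mathcal A)\ge0.046$, and $\mathbb P_i(\mathcal A\cap H)\ge\mathbb P_0(\mathcal A\cap H)-0.01$ for every event $H$ determined by the learner's output.*
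2. *On $\mathcal A$, $\sum_tg_i(x_t)^2\le0.96\,T$.*
3. *Under $\mathbb P_i$, on $\mathcal A$, $d_P(h(z_i))\ge0.99r$ and $d_P(h(x))\le r|g_i(x)|$ for all $x$.*
4. *$\mathbb P_0(h(z_i)\in P)\ge0.999$.*

*In case (D) with $n=1$, $\mathbb P_i$ may be taken to be the point mass at $ru_1g_i$.*

*Proof.* Put $E=\frac{21}{20}\Lambda T/L$, so that $E\le\min\{0.96T,\ 21T/D(\tau)\}$. Let $\mathcal A_i=\{\sum_tg_i(x_t)^2\le E\}$. These $L$ sums add up to at most $\Lambda T$, so at least $L/21$ of the events $\mathcal A_i$ always occur. Under any prior $\mathbb P_0$, some $i$ therefore has $\mathbb P_0(\mathcal A_i)\ge1/21$. We choose such an $i$.

*Case (D).* Let $P=\{0\}$. Under $\mathbb P_0$ take $h=0$. Under $\mathbb P_i$ take $h=\theta g_i$ with $\theta\sim Q$. The squared RKHS norm is at most $20r^2/(b_n\tau D(\tau))\le1$, and $Er^2\le21c\sqrt n$. Lemmas 2 and 3(a) prove the claims with $\mathcal A=\mathcal A_i$. For $n=1$, the choice $\theta=ru_1$ also works, since the total variation is then at most $\sqrt E\,r/2\le0.01$.

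*Case (E).* Here $Er^2\le21cn$. Take $\mathcal V$ from Lemma 3(b), and let $P=P_{\mathcal V}$ and $h=\sum_j\theta_jg_j$. Under $\mathbb P_0$ the $\theta_j$ are independent with law $Q$. Under $\mathbb P_i$ the law of $\theta_i$ is changed to $Q_{\mathcal V}$. By Lemma 1, the squared RKHS norm is at most $4r^2/(b_n\tau)\le1$.

Let $h^0=\sum_{j\ne i}\theta_jg_j$. For fixed $v\in\mathcal V$ and $x$, the quantity $\langle v,h^0(x)\rangle$ is a Rademacher sum with variance at most $4r^4/n$. By Hoeffding's inequality,

$$
|\langle v,h^0(x)\rangle|\le\kappa r^2/2\quad\text{for all }v\in\mathcal V,\ x\in\mathcal X_0,
$$

except with probability $2N|\mathcal V|e^{-\kappa^2n/32}\le0.001$. By Lemma 1, moving $x$ to its nearest net point changes $h^0(x)$ by at most $2r/(T\sqrt\tau)\le\kappa r/2$. Thus $h^0(\mathcal X)\subseteq P$ with probability at least $0.999$. The same Hoeffding bound, applied to $h(z_i)$ under $\mathbb P_0$, proves claim 4.

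Set $\mathcal A=\mathcal A_i\cap\{h^0(\mathcal X)\subseteq P\}$. Claims 1 and 2 follow from Lemmas 2 and 3(b) and the choice of $E$. On $\mathcal A$ we have $d_P(h(x))\le\|\theta_ig_i(x)\|=r|g_i(x)|$. If also $\theta_i\in\mathcal V$, then

$$
\langle\theta_i,h(z_i)-y\rangle\ge(1-2\kappa)r^2\quad\text{for every }y\in P .
$$

This proves claim 3. ∎

**Optimizing the parameters.** Let $r_{\rm D}$ and $r_{\rm E}$ be the suprema of $r$ in the two cases, with $r_{\rm E}=0$ if no pair $(n,\tau)$ is admissible. We claim that

$$
\beta_T\le C_G\,r_{\rm D},\qquad\alpha_T^2\le C\ell\,\varepsilon_T^2+C_G\,r_{\rm E}^2. \tag{7}
$$

For the first inequality, take $\tau=\sqrt n/(Tb_n)$. If this exceeds $\tau_G$, replace it by $\tau_G$. The replacement does not decrease $D(\tau)$, and it decreases $\tau D(\tau)$ by a factor of at most $2/\tau_G$.

For the second, a pair $(n,\tau)$ with $\tau<1/T$ or $n<C_2\ell$ contributes at most $C\ell\varepsilon_T^2$ to $\alpha_T^2$. For any other pair, replacing $\tau$ by $\min\{\tau,\tau_G\}$ loses a factor of at most $1/\tau_G$.

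## Appendix C. Proof for Theorem 2

**Upper bound.** Put $H_0=\lfloor\log_2N\rfloor+1$ and $m=\lfloor T/(3H_0)\rfloor$. If $m=0$, the estimator $\hat h=0$ already satisfies the bound.

Otherwise, start with $S=\mathcal X_0$ and run $\mathrm{Batch}(S,m)$. At each point with $\rho(x)^2\le2\operatorname{avg}_S\rho^2$, set $\hat h(x)=\mu(x)$ and remove $x$ from $S$. Repeat on the remaining points. Each batch removes more than half of $S$, so $H_0$ batches suffice.

By Theorem 1, with probability at least $1-T^{-2}$, every error on the net is at most

$$
C\ell^{3/2}(\alpha_m+\beta_m)\le C\ell^2(\alpha_T+\beta_T).
$$

Extending $\hat h$ by nearest net points adds at most $1/T$. On the failure event the error is at most 2.

**Adaptive lower bound.** Apply Lemma 4 and let $H=\{d_P(\hat h(z_i))<r/2\}$. If $\mathbb P_0(\mathcal A\cap H)\ge0.023$, then under $\mathbb P_i$ the error is at least $0.49r$ with probability at least $0.013$. Otherwise, under $\mathbb P_0$ the error is at least $r/2$ with probability at least $0.022$.

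Hence $\mathrm{err}_T^{\rm ad}\ge c\max\{r_{\rm D},r_{\rm E}\}$. The result follows from (7) and $\varepsilon_T\le\beta_T$.

**Fixed designs.** Fix $n$ and $\tau\le\tau_G$. By Lemma 1, some $i$ satisfies $\mathbb E\sum_tg_i(x_t)^2\le20T/D(\tau)$. Take $h=\theta g_i$ with $\theta\sim Q$ and

$$
r^2=c\,D(\tau)\min\{b_n\tau,\ n/T\}.
$$

As in case (D), $h$ lies in the unit ball.

The law of the design does not depend on $\theta$. Flipping one coordinate of $\theta$ therefore changes the law of the data by a Kullback–Leibler divergence of at most

$$
\frac{2r^2}n\cdot\frac{20T}{D(\tau)}\le40c .
$$

For small $c$, Pinsker's inequality shows that any estimator gets each sign wrong with probability at least $1/4$. If $\hat h(z_i)$ has a fraction $\phi$ of wrong signs, its error is at least $r\sqrt\phi\ge r\phi$. So the expected error is at least $r/4$. Choose $\tau=\min\{n/(Tb_n),\tau_G\}$, as in the proof of (7), and take the supremum over $n$. ∎

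## Appendix D. Proof for Theorem 3

**One batch.** Apply Theorem 1 with $v_x=\nabla F(\mu(x))$. Definition 1 gives

$$
0\le U(x)-J(x)\le2w(x)+4\rho(x)^k\quad\text{for }x\in S .
$$

Since $k\le2$, Jensen's inequality bounds the average of the right side by $C\ell^3(\varepsilon_m+\alpha_m^k+\beta_m^k)$. The quantities $m\varepsilon_m$, $m\alpha_m^k$ and $m\beta_m^k$ are nondecreasing in $m$. For example, $m\alpha_m^k=m^{1-k/2}(m\alpha_m^2)^{k/2}$. Thus, with $R\ge1$ as in (2),

$$
U\ge J\text{ on }S,\qquad\operatorname{avg}_S(U-J)\le R/m. \tag{8}
$$

Every batch has $m\le T$, because $m$ is doubled only after a completed batch of $3m$ queries. So (8) holds for all completed batches with probability at least $1-T^{-2}$.

**Invariants.** Let $J^*=\max_{\mathcal X_0}J$, so that $J^*\ge\max J-1/T$. Until (8) first fails,

$$
\underline v\le J^*\le\underline v+\Delta,\qquad\operatorname{avg}_S(v-J)\le4R/m\quad\text{whenever }S\ne\emptyset. \tag{9}
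$$

The second statement holds for $m=1$, because $v$ and $J$ lie in $[-1,1]$. When $m$ is doubled, (8) gives

$$
\operatorname{avg}_{S'}(v-J)\le\operatorname{avg}_{S'}(U-J)\le\frac{2R}m=\frac{4R}{2m}.
$$

For the first statement, consider a stage with $\Delta>1/T$. If it ends with $S=\emptyset$, a maximizer of $J$ on $\mathcal X_0$ was removed, so $J^*<v=\underline v+2\Delta/3$. If it ends with $m\Delta\ge12R$, then $J^*\ge v-4R/m\ge\underline v+\Delta/3$. In both cases the update preserves the bracket.

A stage with $\Delta\le1/T$ lasts until the budget is spent. Indeed, $v\le J^*$ keeps a maximizer in $S$, and $m\Delta\le1$.

**Upper bound.** Consider a batch started before any failure. Its inputs are uniform on $S$ and $J^*-v\le\Delta$. By (9), its conditional expected regret against $J^*$ is at most

$$
3m\,(4R/m+\Delta)\le48R .
$$

There are $O(\log T)$ stages. Each has at most $1+\log_2N$ resets of $m$, with $O(\log T)$ batches between resets. These batches therefore cost $O(\ell^3R)$ in total. The net adds at most 1, and the failure event adds at most $2/T$. This proves the upper bound.

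**Lower bound.** Let $P\ni0$ be closed and convex, with projection $\Pi_P$. For $k>1$, the gradient of $d_P^k$ at $y$ is $k\|\zeta\|^{k-2}\zeta$, where $\zeta=y-\Pi_Py$. The map $y\mapsto\zeta$ is 1-Lipschitz, and $\zeta\mapsto\|\zeta\|^{k-2}\zeta$ is $(k-1)$-Hölder with constant at most 2.

Consequently, on the unit ball, the convex function $d_P^k$ has subgradients of norm at most 2 and a first-order remainder in $[0,\,2\|y'-y\|^k]$. The same holds for $k=1$, since $d_P$ is convex and 1-Lipschitz. Hence $F=\frac12d_P^k$ belongs to $\mathcal F_k$.

Take $P$ from Lemma 4. It does not depend on the policy. Under $\mathbb P_i$, the event $\mathcal A$ has probability at least $0.036$. On that event, claims 2 and 3 and Jensen's inequality give

$$
\mathcal R_T\ge\frac{r^k}2\sum_t\big(0.99^k-|g_i(x_t)|^k\big)\ge\frac{Tr^k}2\,(0.99^k-0.98^k)\ge\frac{Tr^k}{200}.
$$

Regret is always nonnegative, so $\mathcal R_T^*(\mathcal F_k)\ge cT\max\{r_{\rm D},r_{\rm E}\}^k$.

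Next take case (D) with $n=1$, $\tau=1/T$, $h=ru_1g_i$ and $F=\langle u_1,\cdot\rangle$. On $\mathcal A$, the regret is at least

$$
r\sum_t(1-g_i(x_t))\ge0.02\,rT .
$$

This recovers the scalar bound $cT\varepsilon_T$ of [10], and it applies to both $\mathcal F_k$ and $\mathcal F_k^\cap$.

Finally, (7) and $\varepsilon_T\le1$ give

$$
\alpha_T^k+\beta_T^k\le C\ell\,\varepsilon_T+C_G\max\{r_{\rm D},r_{\rm E}\}^k .
$$

Combining the two lower bounds completes the proof. ∎

## Appendix E. Proof for Theorem 4

**Upper bound.** For $F\in\mathcal F_k^\cap$, the bound (1) without its last term satisfies

$$
0\le U(x)-J(x)\le2w(x)+2\|h(x)-\mu(x)\|^k .
$$

Theorem 1 now gives (8) with $\beta_T^k$ deleted from $R$. The rest of the argument in Appendix D uses only (8).

**Lower bound.** We use the following lemma.

**Lemma 5.** *Let $\tau\le1$. Suppose $g_1,\dots,g_L\in\mathcal H_G$ have a common zero, the sets $\{g_j\ne0\}$ are disjoint, and*

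$$
\max g_j=\|g_j\|_\infty=1,\qquad\Big\|\sum_jc_jg_j\Big\|_G^2\le\frac1{\tau L}\sum_jc_j^2 .
$$

*Then, for every index $n$ above an absolute constant,*

$$
\mathcal R_T^*(\mathcal F_k^\cap)\ge cT\min\{b_n\tau,\ nL/T\}^{k/2}.
$$

*Proof.* Put $r^2=c\min\{b_n\tau,nL/T\}$ and $E=4T/L$. Apply Lemma 3(b) in $\operatorname{span}(u_2,\dots,u_n)$, and let $P=P_{\mathcal V}$. Define

$$
h=\sum_j(ru_1+\theta_j)g_j,\qquad F(y)=\frac14\Big(\frac{r^{k-1}}{10}\langle u_1,y\rangle-d_P(y)^k\Big),
$$

where the $\theta_j$ are vertices of the cube. The squared RKHS norm of $h$ is at most $2r^2/(b_n\tau)\le1$. By the properties of $d_P^k$ in Appendix D, $F\in\mathcal F_k^\cap$.

Call $x$ *central* if $\max_jg_j(x)\ge1/2$. The following facts hold.

- At a common zero, $J=0$. At every noncentral point, $J\le r^k/80$.
- If $\theta_j\in\mathcal V$ and $g_j(x)\ge1/2$, then $d_P(h(x))\ge(1/2-\kappa)r$. Hence $J(x)\le-r^k/40$.
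- If $\theta_j\in P$ and $g_j(x)=1$, then $J(x)=r^k/40$.

Under $\mathbb P_0$, draw the $\theta_j$ independently from $Q_{\mathcal V}$. Each central query then costs at least $r^k/40$. If more than half the queries are central with probability at least $1/2$, the claim follows.

Otherwise, choose $i$ with $\mathbb E_0\sum_tg_i(x_t)^2\le T/L$. Let $\mathcal A$ be the event that at most half the queries are central and $\sum_tg_i(x_t)^2\le E$. Markov's inequality gives $\mathbb P_0(\mathcal A)\ge1/4$.

Now change the law of $\theta_i$ to $Q$. By Lemma 2, with the noise along $u_1$ simulated separately, $\mathcal A$ still has probability at least $0.24$. By Hoeffding's inequality, $\theta_i\in P$ with probability at least

$$
1-2|\mathcal V|e^{-\kappa^2(n-1)/2}\ge0.99 .
$$

When both events occur, the regret is at least $Tr^k/160$. ∎

The lower bound $cT\varepsilon_T$ was proved in Appendix D. It covers the terms of $\alpha_T$ with bounded $n$ or with $\tau<1/T$. We cover the other terms using Lemma 5.

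*Linear and Gaussian kernels.* Since $\dim\mathcal H_G\ge2$, some nonzero $g\in\mathcal H_G$ has a zero. After normalizing it, Lemma 5 applies with $L=1$ and $\tau=\|g\|_G^{-2}$. It gives the lower bound $c_GT\min\{b_n,n/T\}^{k/2}$. The corresponding terms of $\alpha_T^2$ are at most $D(1/T)\min\{b_n,n/T\}$, and $D(1/T)$ is polylogarithmic by Appendix F.

*Matérn kernels.* The RKHS norm is equivalent to that of $H^{\nu+d/2}$ [24, Chapter 10]. Split $[0,1]^d$ into $L$ equal cubes, and place a rescaled copy of one smooth nonnegative bump of height one inside each. Then

$$
\Big\|\sum_jc_jg_j\Big\|_G^2\le C_GL^{2\nu/d}\sum_jc_j^2. \tag{10}
$$

For integer Sobolev orders this follows from scaling and disjointness. Interpolation gives the remaining orders.

For every $\tau$ below a constant depending on $G$, Lemma 5 therefore applies with $L\asymp\tau^{-p}$. This is of order $D(\tau)$ by Appendix F. Larger values of $\tau\le1$ change only the constant. Taking suprema gives the lower bound $c_GT(\varepsilon_T+\alpha_T^k)$. ∎

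## Appendix F. Proof for Theorem 5

**Effective dimensions.** The operator $\Sigma_\pi(\Sigma_\pi+\tau)^{-1}$ is dominated by both $I$ and $\Sigma_\pi/\tau$. For any orthogonal projection $\Pi$ of rank $L$, it follows that

$$
D(\tau)\le L+\tau^{-1}\sup_x\|(I-\Pi)\varphi(x)\|^2 .
$$

The linear kernel thus has $D\le d$. For the Gaussian kernel, truncating the Taylor features at degree $O(\log(e/\tau))$ gives $D(\tau)=O(\log^d(e/\tau))$ for $\tau\le1$.

For the Matérn kernel, let $\Pi$ project onto the features of a regular grid of $L$ points. The standard power function bound [24, Chapter 11] is

$$
\sup_x\|(I-\Pi)\varphi(x)\|^2\le C_GL^{-2\nu/d}.
$$

Hence $D(\tau)\le C_G\tau^{-p}$ for $\tau\le1$. Conversely, (10) bounds the norm of an interpolant at the bump centres, so their Gram matrix dominates $c_GL^{-2\nu/d}I$. The uniform measure on these centres has $L$ eigenvalues of size at least $c_GL^{-1/p}$. Therefore $D(\tau)\ge c_G\tau^{-p}$.

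In all cases, $D(\tau)\asymp1/\tau$ for $\tau\ge1$.

**The rates.** Up to logarithms, $\varepsilon_T^2=T^{p-1}$, and index $j$ contributes

$$
\min\{b_j,(b_j^p\,j/T)^{1/(1+p)}\},\qquad\min\{b_j,b_j^p(\sqrt j/T)^{1-p}\},\qquad\min\{b_j,b_j^p(j/T)^{1-p}\}
$$

to $\alpha_T^2$, $\beta_T^2$ and $\omega_T^2$, respectively. For a projection of rank $n\le T$, each is largest at $j=n$. With Theorems 3 and 4, this proves part 1. With Theorem 2, it also proves the rates in Section 3.1.

For $b_j=j^{-a}$, each expression is a power of $j$ until it meets $b_j$, and it decreases afterwards. Comparing endpoints gives

$$
\alpha_T^2=\tilde\Theta\big(T^{-1/(1+p)}+T^{-a/(1+a)}\big),\qquad\beta_T^2=\tilde\Theta\big(T^{p-1}+T^{-2a/(1+2a)}\big).
$$

Part 2 follows from $1/(1+p)\ge1-p$ and $2a/(1+2a)\ge a/(1+a)$.

**Trace-class operators.** Let $G$ be arbitrary, fix $n$, and put $\tau^*=n/(Tb_n)\ge1/T$. If $\tau\ge\tau^*$, then $nD(\tau)/T\le\omega_T^2$. If $\tau\le\min\{\tau^*,1\}$, then $b_n\tau\le2b_n\tau D(\tau)\le2\omega_T^2$. Hence $\alpha_T^2\le2\omega_T^2$.

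Moreover, since $\tau^*D(\tau^*)\le1$,

$$
\Big(\frac nTD(\tau^*)\Big)^2=nb_n\cdot\frac{D(\tau^*)}T\cdot\tau^*D(\tau^*)\le\operatorname{tr}(B_M)\,\varepsilon_T^2 .
$$

Therefore $\alpha_T^2+\beta_T^2\le3\omega_T^2\le3\sqrt{\operatorname{tr}(B_M)}\,\varepsilon_T$. Theorem 3 with $k=2$ gives the last claim. ∎
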